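# Approximating Reachability and Safety Values in Coalition-cast Systems with Boundedly Many Covert Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite stochastic systems in which a coalition plays against the remaining agents, with imperfect information and perfect recall on both sides. Secrets may be distributed arbitrarily in the initial state. Afterwards the two sides communicate with each other only by broadcast, but each agent may make up to $k$ *covert moves*. A covert move can change hidden data or pass it to selected teammates, and the other side does not see that it took place. Chance outcomes are public, their law does not depend on covert moves, and each side has its own shared randomness.

We prove that in these systems the value of every regular reachability or safety goal can be computed to any prescribed precision. This covers the until and release goals of ATL, without nesting. No discounting or bound on the horizon is assumed. The algorithm comes with no complexity bound. If covert moves are unlimited, approximation is impossible already for two agents.

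## 1 Introduction

### Collusion Is Covert, and Attacks Succeed by Chance

Belardinelli, Boureanu, Dima and Malvone [4] introduced $A$-cast systems in order to verify collusion. In such a system the members of a coalition $A$ may start with unrelated secrets and exchange data privately, while outsiders must address all of $A$ at once. The motivating example is terrorist fraud, in which a dishonest prover helps an accomplice to pass an identification protocol. The question they study is whether deterministic strategies can enforce a goal on every run.

Security questions are usually quantitative. An attacker may guess a challenge, a monitor inspects at random, and colluders choose an unpredictable moment to act. The defenders have secrets too. What one wants to know is the probability of success that each side can guarantee.

In general this number cannot be approximated, even for one agent playing against chance [21]. Recent algorithms handle one agent whose uncertainty comes only from the initial state [8, 12, 16]. Collusion falls outside that setting. It involves two teams, and it creates new secrets during the run, at times that are themselves secret.

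In this paper *we show that reachability and safety values remain approximable when both teams act covertly, provided that the number of covert moves is bounded, the teams address each other by broadcast, chance is public and unaffected by covert moves, and teammates share randomness.*

## 2 Context & Contribution

**Context on ATL.** Model checking Alternating-time Temporal Logic (ATL) [1] is undecidable under imperfect information and perfect recall [14]. Decidable cases for deterministic strategies come from excluding information forks [17], from making actions public [6], and from the $A$-cast condition [4]. For stochastic systems, decidability has been obtained by removing or bounding the agents' memory [5, 7].

**Context on Approximation.** With unrestricted memory, reachability values can be approximated in multiple-environment Markov decision processes (MDPs) [8, 12]. The same holds for the larger class of posterior-deterministic partially observable MDPs [16], where the initial state and the observable history determine the current state. For two players, approximation is known for turn-based games of perfect information with several reachability goals [2]. None of these models has hidden moves.

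### Contribution

**I. Systems with Covert Moves.** We define *two-way cast systems*. They keep the arbitrary initial information and the private data-sharing of [4], and impose broadcast in both directions between the sides. Chance signals are public. Their law may depend on the initial secrets and the public history, but not on covert moves. The goal may depend on everything, including the order of the two sides' covert moves.

**II. An Approximation Algorithm.** Suppose that each agent may make at most $k$ covert moves and that each side randomises jointly. Theorem 1 computes the value of any regular reachability or safety goal to any precision. It also shows that the side with the safety goal has near-optimal strategies with finite memory.

The difficulty is that a bound on the number of covert moves does not bound the number of possible secret histories. A defender must be ready for a move made at any past time. A finite-memory defender has to round her estimates infinitely often, without letting the errors accumulate against any one secret history. Lemma 4 achieves this by ordering the estimates by age and applying compactness once at each position in the order.

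**III. Limits and Security Modelling.** With unlimited covert moves, values cannot be approximated (Proposition 1). The bound can, however, be dropped if every covert move settles the outcome with probability at least a given $\rho>0$, as under random audits (Corollary 1).

**Structure.** Section 3 gives the background and Section 4 defines the systems. Section 5 proves the main theorem. Section 6 discusses security modelling and the role of the bound. Section 7 covers related work and open problems.

## 3 Background on Goals and Decidability

We write $\Delta(X)$ for the probability distributions on a finite set $X$, and $\langle x,y\rangle$ for the scalar product.

**Definition 1 (Goal).** Let $S$ be a finite set of states. A *reachability goal* is given by a deterministic finite automaton over $S$ with an absorbing accepting state. It consists of the infinite sequences that drive the automaton to that state. A *safety goal* is the complement of a reachability goal.

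For propositional formulas $p$ and $q$, the ATL goals $Xp$ and $p\,U\,q$ are reachability goals, and $p\,R\,q$ is a safety goal.

We use two known results.

**Fact 1** [23]. The first-order theory of the ordered field of real numbers is decidable.

**Fact 2** [21]. No algorithm distinguishes, among probabilistic finite automata with rational probabilities, those that accept some word with probability at least $2/3$ from those that accept every word with probability at most $1/3$.

## 4 Agents with Covert Moves

Let the finite set $Ag$ of agents be partitioned into two *sides* $A$ and $B$.

**Definition 2 (Two-way cast system).** A *two-way cast system* consists of the following finite data.

- A state set $S=S_0\times S_A\times S_B$ and a rational initial distribution $\mu\in\Delta(S)$. The pair $(s_0,s_X)$ is the *local state* of side $X$.
- For each agent $a$, sets $O_a$ of overt actions and $C_a$ of covert actions. An *action* of $a$ is a pair in $O_a\times(C_a\cup\{\bot\})$. It is a *covert move* if its second component is not $\bot$. Put $O_X=\prod_{a\in X}O_a$ and $C_X=\prod_{a\in X}(C_a\cup\{\bot\})$.
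- A set $\Omega$ of signals and a rational law $\chi:S_0\times O_A\times O_B\to\Delta(\Omega)$. The set of *events* is $E=O_A\times O_B\times\Omega$.
- Transition functions $\tau_0:S_0\times E\to S_0$ and $\tau_X:S_0\times S_X\times E\times C_X\to S_X$ for $X\in\{A,B\}$.
- For each $a\in X$, an equivalence $\sim_a$ on the local states of $X$, and a set of enabled actions for each $\sim_a$-class. At least one enabled action is not a covert move.

The state at time $0$ is drawn from $\mu$. Round $t\geq1$ leads from time $t-1$ to time $t$. The agents choose enabled actions simultaneously, a signal is drawn from $\chi$, and the three components are updated. The *view* of agent $a$ consists of all events so far and the $\sim_a$-classes of all local states so far.

**Definition 3 (Strategies and value).** A *pure strategy* of an agent maps her views to enabled actions. It is *$k$-covert* if it makes at most $k$ covert moves along every view. A *strategy* of a side is a Borel probability distribution over tuples of pure $k$-covert strategies of its members. The sides draw their tuples independently of each other and of the initial state. The *value* of a goal $\varphi$ is
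$$\mathrm{val}_k(A,\varphi)=\sup_{\sigma_A}\inf_{\sigma_B}\Pr\nolimits^{\sigma_A,\sigma_B}(\varphi).$$
We write $\mathrm{val}_\infty$ when covert moves are unlimited.

*Remark 1.* In the terms of [4], $S_X$ holds the atoms that side $X$ hides from the other side, together with their visibility to its members. A command that secretly changes such an atom, or discloses it to one teammate, is a covert move. Only private *choices* are counted, so an agent may receive private observations in every round. A bounded number of private coin tosses can be stored in the initial state.

*Remark 2.* With one agent, $k=0$, and no observations other than events, we obtain the posterior-deterministic processes of [16]. For $k\geq1$ the initial state and the events no longer determine the current state. The goal can ask which side moved first, as in a silent duel [20].

Fix a system, a bound $k$ and a goal. Call **Max** the side that wants the automaton to accept, and **Min** the other side. Let $v_T$ be the value for Max of acceptance by time $T$. It is the value of a finite rational matrix game, so it is computable. The sequence $v_T$ is non-decreasing. Let $v$ be its limit.

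The next lemma is a standard compactness argument; compare [18].

**Lemma 1.** *Min has a strategy under which acceptance has probability at most $v$ against every strategy of Max. Hence $\mathrm{val}_k(A,\varphi)$ equals $v$ if $A$ is Max, and $1-v$ if $A$ is Min.*

*Proof.* Min's tuples of pure strategies form a compact metrisable space. Take an optimal strategy for each horizon, and let $\sigma$ be the weak limit of a subsequence. Against a fixed pure tuple of Max, the probability of acceptance by time $T$ is continuous in Min's strategy. It is at most $v$ for the optimal strategy of each horizon $T'\geq T$, and hence for $\sigma$. Let $T$ tend to infinity. Conversely, Max can guarantee each $v_T$. ∎

The numbers $v_T$ approach $v$ from below, but do not tell us when to stop. The task is to compute upper bounds that converge to $v$.

## 5 Approximating Values under Coalition Broadcast

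We first describe each side by a finite configuration and separate the secret histories of the two sides. We then turn a near-optimal strategy of Min into a finite certificate that can be found by search.

Call the states in the support $\Theta$ of $\mu$ *worlds*, and put $K=k|Ag|$. Add to $S_X$ a counter for each member's covert moves, visible to that member, and disable her covert moves once it reaches $k$. This does not change the value.

### 5.1 Configurations and Plans

A *public history* is a word $h\in E^*$. Given pure strategies for side $X$, we can replay $h$ from any world $\theta$. The replay determines the local states, views and actions of $X$, because none of them depends on the other side's covert moves. The world is *live* for $X$ at $h$ if the overt actions of $X$ in this replay are those recorded in $h$.

A *configuration* $\gamma$ of $X$ consists of a set $L$ of live worlds, a local state for each of them, and an equivalence $\approx_a$ on $L$ for each $a\in X$. The relation $\approx_a$ represents equality of views, so it relates only worlds whose local states are $\sim_a$-related. Initially $L=\Theta$ and $\approx_a$ is induced by $\sim_a$. We write $\emptyset$ for the configuration with no live world.

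A *prescription* $c$ at $\gamma$ assigns an enabled joint action of $X$ to each live world, such that the action of $a$ is constant on $\approx_a$-classes. After event $e$, the configuration $\gamma[c,e]$ is obtained as follows. Keep the worlds in which the prescribed overt action agrees with $e$, update their local states, and refine each $\approx_a$ by $\sim_a$.

A *plan* chooses, for each public history, a prescription at the configuration reached there. Every tuple of pure strategies induces a plan. Conversely, the members can execute any plan, since each can compute the configuration and find her own $\approx_a$-class from her view. We therefore treat strategies as distributions over plans.

A prescription is *quiet* if it contains no covert move and prescribes the same overt action in all live worlds. Define the weight
$$w(\gamma)=\sum_{\theta\in L}\bigl(1+\text{number of covert moves still available to }X\text{ in }\theta\bigr).$$
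It is at most $W=|\Theta|(K+1)$. It never increases, and it decreases after any prescription that is not quiet, whatever the event.

For an overt action $i$ of Max, let $E_i$ be the set of events containing $i$. An *overt policy* $\iota$ maps public histories to overt actions of Max. Given a strategy of Min, let $\Pr^\iota$ be the law of the world, Min's play and the events when Max's overt actions are supplied by $\iota$, whether enabled or not. Two observations follow from the definitions.

- **(P1)** For each plan of Max and world $\theta$, there is an overt policy $\iota_\theta$ such that $\theta$ is live for Max exactly at the histories following $\iota_\theta$. Restricted to the world $\theta$, the law of the events and of Min's play against this plan is $\Pr^{\iota_\theta}$.
- **(P2)** The conditional law of the world and Min's plan, given $h$, is the same under all $\Pr^\iota$ that give $h$ positive probability.

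### 5.2 Separating the Two Sides

The automaton state depends on how the covert moves of the two sides interleave. We replace this dependence by a function of two finite records, one for each side.

A *cut rule* declares each round $t$ to be a *cut* or not, as a function of the first $t$ events. Cuts divide time into *periods*. Times $t-1$ and $t$ belong to the same period exactly when round $t$ is not a cut, and we then say that the round lies *inside* that period.

Fix $N\geq1$. After more than $N$ cuts, the *record* of side $X$ is the symbol "overflow". Until then it contains the following data for each period so far:

1. the component $s_X$ at the first time of the period;
2. a flag saying whether $X$ has made a covert move inside the period;
3. a table with one entry for each possible automaton state before the period and each possible starting component of the other side. The entry gives the automaton state and the other side's component at the latest time of the period, assuming that the other side makes no covert move inside it.

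There are finitely many records. The next record is determined by the current record, the local state, the event, the covert actions of $X$, and whether the round is a cut.

A *collision* is a period in which both flags are set. If there is no overflow and no collision, the two records determine the true automaton state. Indeed, for each period one can apply the table of a side whose opponent's flag is off.

Two records *raise the alarm* if they show an overflow, a collision, different numbers of periods, or an accepting state under this computation. In a play, acceptance by time $T$ always implies the alarm at time $T$.

**Lemma 2.** *For every $\varepsilon>0$ there are $N$, a cut rule and a strategy of Min such that, against every plan of Max, the alarm is ever raised with probability at most $v+\varepsilon$.*

*Proof.* Take the strategy of Lemma 1 and let $\eta>0$. Define:

- $\lambda_t$, the probability that Min makes a covert move in round $t$, given the first $t-1$ events;
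- $\Lambda_t$, the sum of these numbers over the rounds after the previous cut, up to and including $t$;
- $\pi_t$, the probability that Min has made a covert move in one of those rounds, given the first $t$ events.

By (P2), these are functions of the public history. Cut at round $t$ if $\Lambda_t\geq\eta$ or $\pi_t\geq\eta$.

Fix a plan of Max and a world $\theta$, and work under $\Pr^{\iota_\theta}$. Min makes covert moves in at most $K$ rounds, so $\mathbb E\sum_t\lambda_t\leq K$. The expected number of cuts with $\Lambda_t\geq\eta$ is therefore at most $K/\eta$.

Each cut with $\pi_t\geq\eta$ closes a stretch of rounds that contains a covert move with conditional probability at least $\eta$. These stretches are disjoint, so the expected number of such cuts is also at most $K/\eta$. Overflow thus has probability at most $2K/(\eta N)$.

Now let $t$ be the $l$-th round in which the plan prescribes a covert move in world $\theta$. Whether a round is this one is determined by the preceding events. Consider the period containing time $t-1$.

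Given the first $t-1$ events, Min has already moved covertly inside this period with probability less than $\eta$, by the cut rule. A round $t'\geq t$ can lie inside it only if no cut has intervened and $\Lambda_{t'}<\eta$. This condition is determined before round $t'$, and the numbers $\lambda_{t'}$ of such rounds sum to less than $\eta$. So round $t$ is involved in a collision with probability at most $2\eta$.

Summing over $l\leq K$ and over worlds, (P1) bounds the probability of an alarm by
$$v+|\Theta|\left(\frac{2K}{\eta N}+2K\eta\right).$$
Choose $\eta$ small and then $N$ large. ∎

### 5.3 Claims

From now on, a configuration also stores the record of each live world. Let $G$ be the set of Max's configurations, let $n=|G|$, and let $g^{\rm in}$ be the initial one. Let $R$ be the set of pairs $r=(\theta,\gamma)$ where $\gamma$ is a configuration of Min in which $\theta$ is live. Put $w(r)=w(\gamma)$.

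For $g\in G$, define $u_g\in\{0,1\}^R$ by setting $u_g(\theta,\gamma)=1$ exactly when $\theta$ is live in $g$ and its records in $\gamma$ and $g$ raise the alarm.

A *decision* $D$ consists of a distribution $D(\cdot\mid\gamma)$ over prescriptions for each configuration of Min, and a bit for each event saying whether the round is a cut. Updates such as $\gamma[c,e]$ use the bit of the current decision.

Given $r=(\theta,\gamma)$ and Max's overt action $i$, draw $c$ from $D(\cdot\mid\gamma)$, play $c(\theta)$, and draw the signal. This yields an event $e\in E_i$ and a pair $r'=(\theta,\gamma[c,e])$. Let $M^D_e(r,r')$ be the probability of this outcome. For each $i$, the matrix $\sum_{e\in E_i}M^D_e$ is stochastic.

For a strategy of Min and a cut rule, let $\gamma_h$ be the random configuration of her plan at $h$. Define $x_h\in[0,1]^R$ by
$$x_h(\theta,\gamma)=\mu(\theta)\,\chi_\theta(h)\Pr(\gamma_h=\gamma).$$
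Here $\chi_\theta(h)$ is the product of the signal probabilities along $h$, which depends only on $\theta$ and $h$. Write $y^{\rm in}$ for the vector at the empty history.

Let $D_h(c\mid\gamma)$ be the probability that the plan prescribes $c$ at $h$, given $\gamma_h=\gamma$, and take the cut bits from the cut rule. Then
$$x_{he}=x_hM_e^{D_h}.\tag{1}$$
If a plan of Max has configuration $g_h$ at $h$, then (P1) gives
$$\Pr(\text{alarm at time }T)=\sum_{|h|=T}\langle x_h,u_{g_h}\rangle.\tag{2}$$
Conversely, any assignment $h\mapsto D_h$ defines a cut rule and a strategy satisfying (1) and (2): draw a prescription independently for each pair $(h,\gamma)$.

**Definition 4 (Claim and step).** A *claim* is a pair $(y,\alpha)\in\Delta(R)\times[0,1]^G$ such that $\alpha(\emptyset)=0$ and $\alpha(g)\geq\langle y,u_g\rangle$ for all $g$. A *step* from it consists of a decision $D$, numbers $p_e\geq0$ and claims $(y_e,\alpha_e)$ for $e\in E$, such that
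$$yM^D_e=p_e\,y_e,\qquad \alpha(g)\geq\sum_{e\in E}p_e\,\alpha_e(g[c,e])\tag{3}$$
for all events $e$, all $g\in G$ and all prescriptions $c$ at $g$.

The vector $y$ is the public belief about the world and Min's configuration. The number $\alpha(g)$ bounds what Max can achieve from $g$. Note that $\sum_{e\in E_i}p_e=1$ for each $i$.

**Lemma 3.** *For every $\varepsilon>0$ there are $N$ and a compact set $\mathcal C$ of claims with two properties. Every claim in $\mathcal C$ has a step whose claims all lie in $\mathcal C$. Some claim $(y^{\rm in},\alpha)\in\mathcal C$ satisfies $\alpha(g^{\rm in})\leq v+\varepsilon$.*

*Proof.* Use the strategy and cut rule of Lemma 2. For $x_h\neq0$, put $y_h=x_h/\|x_h\|_1$. Let $\alpha_h(g)$ be the supremum of
$$\frac1{\|x_h\|_1}\sum_{h'\in H}\langle x_{hh'},u_{g_{h'}}\rangle.$$
The supremum ranges over plans of Max that start from $g$ after $h$, with configurations $g_{h'}$, and over finite prefix-free sets $H\subseteq E^*$.

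For each world, the continuations on which it stays live follow one overt policy. Hence $\alpha_h(g)\leq1$. Taking $H$ to contain only the empty word shows that $(y_h,\alpha_h)$ is a claim.

Max may choose any first prescription and then continue near-optimally after each event. This gives (3) with $D=D_h$ and $p_e=\|x_{he}\|_1/\|x_h\|_1$. When $p_e=0$, use the initial claim as the successor. At the empty history and $g^{\rm in}$, the sum is at most the probability that the alarm is ever raised, hence at most $v+\varepsilon$.

Let $\mathcal C$ be the closure of the set of these claims. Decisions form a compact set and the conditions (3) are closed. Passing to subsequences therefore gives a step from every limit claim. ∎

### 5.4 Finite Models

The next lemma is the core of the proof. It concerns systems whose coordinates have nested lifetimes: an edge of level $\beta$ ends the lifetime of every coordinate with index above $\beta$.

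**Definition 5 (Graded system).** A *graded system* consists of the following.

- A compact set $Z\subseteq\Xi\times V_0\times\dots\times V_n$, where $\Xi$ is a finite set of *modes* and each $V_j$ is a finite-dimensional real coordinate space. For points of equal mode, put $d_j(z,z')=\sum_{l\leq j}\|z_l-z'_l\|_1$.
- For each $z$, numbers $p(z,e)\geq0$ that sum to $1$ on each $E_i$. A pair $(z,e)$ with $p(z,e)>0$ is an *edge*. It has a *level* $\beta(z,e)\in\{-1,0,\dots,n\}$ and, if the level is non-negative, a target $ze\in Z$.
- For $0\leq j\leq n$, a function $\Psi_j:Z\to[0,1]$ that is 1-Lipschitz for $d_j$ within each mode. We require that
$$\mathrm{drop}_j(z,i)=\Psi_j(z)-\sum_{e\in E_i:\ \beta(z,e)\geq j}p(z,e)\Psi_j(ze)$$
is non-negative, and is positive whenever some edge in the sum changes one of the coordinates $0,\dots,j$.

The probabilities, levels and targets need not depend continuously on $z$.

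An *$m$-model* is a finite set of nodes $\nu$ labelled by points $z(\nu)$. Each node inherits the edges of its label. Every edge of level at least $m$ is *closed*: it has a successor node $\nu e$ whose label has the same mode as $z(\nu)e$. Its *$j$-error* is $d_j\bigl(z(\nu)e,\,z(\nu e)\bigr)$. The remaining edges are *open*.

A *run* starts at any node. At each step a controller, who knows the past, chooses $i$, and an edge is drawn from $E_i$. The run stops at an open edge. The model is *$\varepsilon$-accurate* if:

- **(a)** every closed edge has $n$-error at most $\varepsilon$;
- **(b)** for $m\leq j\leq n$, every starting node and every controller, the expected sum of $j$-errors before the first edge of level less than $j$ is at most $\varepsilon$.

**Lemma 4.** *For every graded system, point $z^*$, integer $0\leq m\leq n+1$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-accurate $m$-model with a node labelled $z^*$.*

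*Proof.* We use downward induction on $m$, for all graded systems at once. For $m=n+1$ all edges are open, and one node suffices. Let $m\leq n$ and $\delta=\varepsilon/8$. We build a *phase* for every $z\in Z$ and then join finitely many phases.

*Inner blocks.* Let $F$ be the set of points that agree with $z$ in coordinates $0,\dots,m$. It is compact. Giving level $-1$ to the edges that leave $F$ makes it a graded system, since this only removes non-negative terms from the sums in Definition 5.

Choose a finite subset of $F$ that contains $z$ and is $\delta$-dense for $d_n$ in each mode. For each chosen point, induction gives a $\delta$-accurate $(m+1)$-model of $F$ with an entry node labelled by that point. These are the *inner blocks*. The entry of the phase is the entry labelled $z$.

An edge of an inner block that has level $m$ and target in $F$ is still open. Connect it to the entry of an inner block within distance $\delta$ of its target. All edges closed so far have $m$-error zero.

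*Outer blocks.* Call an edge of an inner block an *exit* if its original level is at least $m$ and its target is outside $F$. If a node $\nu$ has an exit in $E_i$, then $\mathrm{drop}_m(z(\nu),i)>0$ in the original system. There are finitely many such pairs $(\nu,i)$. Choose $\kappa(z)\in(0,1]$ no larger than any of their drops.

For each exit, induction gives a $\delta\kappa(z)$-accurate $(m+1)$-model of the original system, with an entry labelled by the exact target of the exit. Connect the exit to that entry, with error zero. These models are the *outer blocks*.

*Joining phases.* Around each $z$, take the open $d_n$-ball of radius $\delta\kappa(z)$ within its mode. Finitely many of these balls cover $Z$. Keep the phases of their centres and the phase of $z^*$.

Connect each level-$m$ edge of an outer block to the entry of a kept phase whose ball contains its target. Call these edges *links*. The result is a finite $m$-model satisfying (a).

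*Condition (b) for $j>m$.* Before an edge of level less than $j$, a run visits at most one inner block and one outer block. Its expected total $j$-error is at most $2\delta$.

*Condition (b) for $j=m$.* Stop a run after at most $T$ steps. Let $\mathrm{Err}$ be its expected total $m$-error, which is finite. Let $\Gamma$ be the expected sum of $\kappa(z)$ over the exits taken, where $z$ is the centre of the phase containing the exit.

By the choice of $\kappa$, the number $\Gamma$ is at most the expected sum of $\mathrm{drop}_m$ along the run. Telescoping $\Psi_m$ and using its Lipschitz bound gives
$$\Gamma\leq1+\mathrm{Err}.$$

Only outer blocks and links have non-zero $m$-errors. Each visit to an outer block of phase $z$ contributes at most $\delta\kappa(z)$ in conditional expectation. For $m<n$ this follows from $d_m\leq d_{m+1}$, and for $m=n$ the block has no internal closed edge. Allowing for a start inside an outer block, these visits contribute at most $\delta\Gamma+\delta$.

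A link into phase $z$ contributes at most $\delta\kappa(z)$. The run must take an exit of that phase before it takes another link. Hence links also contribute at most $\delta\Gamma+\delta$.

Thus $\mathrm{Err}\leq2\delta(1+\mathrm{Err})+2\delta$, and so $\mathrm{Err}\leq8\delta=\varepsilon$. Let $T$ tend to infinity. ∎

### 5.5 Certificates

Fix a decision and an event $e\in E_i$. The *default successor* $f_e(g)$ of $g\in G$ is $g[c,e]$, where $c$ is the quiet prescription with overt action $i$. If there is no such enabled prescription, put $f_e(g)=\emptyset$.

An *ordering* lists $G$ as $g_1,\dots,g_n$, and $j$ is the *rank* of $g_j$. To update it after $e$, list $f_e(g_1),\dots,f_e(g_n)$, keep only first occurrences, and append the missing configurations in a fixed order. The *level* of the update is the largest $\beta$ for which $f_e(g_1),\dots,f_e(g_\beta)$ are distinct. Then
$$f_e(g_j)\text{ has rank }j\text{ if }j\leq\beta,\quad\text{and rank less than }j\text{ if }j>\beta.\tag{4}$$

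**Definition 6 (Certificate).** An *$\varepsilon$-certificate* for $N$ is a finite set of nodes with an initial node. Each node $\nu$ carries a claim $(y_\nu,\alpha_\nu)$, an ordering, a successor $\nu e$ for every event, and a step with decision $D_\nu$, probabilities $p_{\nu,e}$ and claims $(y_{\nu,e},\alpha_{\nu,e})$. The initial node has belief $y^{\rm in}$.

The *edges* are the pairs $(\nu,e)$ with $p_{\nu,e}>0$. For each edge, the ordering $g_1,\dots,g_n$ at $\nu e$ must be the update of the ordering at $\nu$. The edge has the level of this update, and its $j$-error is
$$\|y_{\nu,e}-y_{\nu e}\|_1+\sum_{l=1}^{j}|\alpha_{\nu,e}(g_l)-\alpha_{\nu e}(g_l)|.$$
Conditions (a) and (b) must hold with $m=0$. The *bound* of the certificate is $\alpha_\nu(g^{\rm in})$ at the initial node.

**Lemma 5 (Completeness).** *For every $\varepsilon'>0$ there is $N$ such that, for every $\varepsilon\in(0,1]$, some $\varepsilon$-certificate for $N$ has bound at most $v+\varepsilon'$.*

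*Proof.* Take $N$ and $\mathcal C$ from Lemma 3 for $\varepsilon'$, and choose a step within $\mathcal C$ from each claim. We make this into a graded system.

A point is a claim $(y,\alpha)\in\mathcal C$ together with a mode. The mode consists of an ordering of $G$ and an enumeration of $R$ along which $y$ is non-increasing. Coordinate $0$ is $y$ listed in that enumeration, and coordinate $j\geq1$ is $\alpha(g_j)$. These points form a compact set.

Edges follow the chosen step, update the ordering of $G$, and sort the new belief. Their levels are the levels of the updates. Put
$$J(y)=5\langle y,w\rangle+1-\|y\|_2^2,\qquad q(t)=t-t^2/2,$$
$$\Psi_j=\frac{J(y)+\sum_{l=1}^jq(\alpha(g_l))}{5W+2+n}.$$
All summands are non-negative, and $\Psi_j$ has the required range and Lipschitz constant. It remains to check the drops. Fix $i$. All sums below range over $e\in E_i$ with $p_e>0$.

By (3), $\alpha(g)\geq\sum_ep_e\alpha_e(f_e(g))$ for every $g$. The function $q$ is strictly concave and strictly increasing on $[0,1]$. Therefore
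$$q(\alpha(g))\geq\sum_ep_e\,q\bigl(\alpha_e(f_e(g))\bigr),\tag{5}$$
with equality only if $\alpha_e(f_e(g))=\alpha(g)$ for all these events.

Next draw $r$ from $y$, and then $c$, $e$ and $r'$ as in the definition of $M^D_e$. Let $\lambda$ be the probability that $c$ is not quiet. When $c$ is quiet, $r'$ is a function of $r$ and $e$. Extend this function arbitrarily to a map $f'_e:R\to R$.

Let $\bar y_e$ and $\tilde y_e$ be the conditional laws of $r$ and $f'_e(r)$ given $e$. The conditional law of $r'$ is $y_e$. We have
$$\sum_ep_e\langle y_e,w\rangle\leq\langle y,w\rangle-\lambda,\qquad \sum_ep_e\|y_e-\tilde y_e\|_1\leq2\lambda,\qquad\sum_ep_e\bar y_e=y.$$
On distributions, $\|\cdot\|_2^2$ is 2-Lipschitz for $\|\cdot\|_1$. It follows that
$$J(y)-\sum_ep_eJ(y_e)\ \geq\ \lambda+\sum_ep_e\|\bar y_e-y\|_2^2+\sum_ep_e\bigl(\|\tilde y_e\|_2^2-\|\bar y_e\|_2^2\bigr).\tag{6}$$

Merging positive coordinates strictly increases the sum of squares, so all three terms on the right are non-negative. If they vanish, then $y_e=\tilde y_e$, $\bar y_e=y$, and $f'_e$ is injective on the support of $y$. Each $y_e$ is then a rearrangement of $y$, so coordinate $0$ is unchanged.

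Add (6) to the inequalities (5) for $g_1,\dots,g_j$. Discard the non-negative successor terms of edges with level less than $j$. By (4), the result is $\mathrm{drop}_j\geq0$, with strict inequality whenever a remaining edge changes one of the coordinates $0,\dots,j$.

Now apply Lemma 4 with $m=0$ to a point carrying the initial claim. Assign arbitrary successors to events of probability zero. The model obtained is the required certificate. ∎

**Lemma 6 (Soundness).** *Let $C_N=|\Theta|\bigl(1+2(W+1)n\bigr)$. An $\varepsilon$-certificate for $N$ with bound $b$ yields a finite-memory strategy of Min under which acceptance has probability at most $b+C_N\varepsilon$.*

*Proof.* Let $\nu(h)$ be the node reached on $h$. Min uses the decisions $D_{\nu(h)}$. Her members draw prescriptions with their shared coins. Each member only needs to remember the node, the configuration and her own class of worlds.

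Let $x_h$ be given by (1), and let $p(h)$ be the product of the numbers $p_{\nu,e}$ along $h$. For any overt policy, the weights $p(h)$ on the histories following it describe a run of the certificate. Fix a plan of Max, with configurations $g_h$ and policies $\iota_\theta$.

*Errors in the beliefs.* Writing $\nu=\nu(h)$, we have
$$x_{he}-p(he)y_{\nu e}=\bigl(x_h-p(h)y_\nu\bigr)M_e^{D_\nu}+p(he)(y_{\nu,e}-y_{\nu e}).$$
The matrices sum to a stochastic matrix on each $E_i$. By induction and (b) for $j=0$, the sum of $\|x_h-p(h)y_{\nu(h)}\|_1$ over histories of length $T$ following $\iota_\theta$ is at most $\varepsilon$.

Every history with $g_h\neq\emptyset$ follows some $\iota_\theta$. Thus (2) and the definition of a claim give
$$\Pr(\text{alarm at time }T)\leq\Phi_T+|\Theta|\varepsilon,\qquad\text{where}\quad\Phi_T=\sum_{|h|=T}p(h)\,\alpha_{\nu(h)}(g_h).$$

*Errors in the bounds.* Since $\Phi_0=b$, inequality (3) gives
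$$\Phi_T\leq b+\sum_{|h|<T}\sum_e p(he)\,\bigl|\alpha_{\nu(he)}(g_{he})-\alpha_{\nu(h),e}(g_{he})\bigr|.$$
Terms with $g_{he}=\emptyset$ vanish. It suffices to bound, for each $\theta$, the terms whose histories follow $\iota_\theta$.

Along such a run, call a round *regular* if Max's prescription is quiet and the rank of $g_h$ is at most the level of the edge. By (4), a regular round preserves the rank, and any other round with a quiet prescription lowers it. At most $W$ prescriptions are not quiet. Hence fewer than $(W+1)n$ rounds are irregular, and each contributes at most $\varepsilon$ by (a).

The regular rounds form at most $(W+1)n$ stretches, each beginning at time $0$ or just after an irregular round. During a stretch the rank is some fixed $j$, and every edge has level at least $j$. By (b), the stretch contributes at most $\varepsilon$ in conditional expectation.

Therefore $\Phi_T\leq b+2|\Theta|(W+1)n\varepsilon$. Acceptance by time $T$ implies the alarm at time $T$, so letting $T$ grow proves the lemma. ∎

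**Theorem 1.** *There is an algorithm that, given a two-way cast system, a bound $k\in\mathbb N$, a reachability or safety goal $\varphi$ and a rational $\varepsilon>0$, computes a rational number within $\varepsilon$ of $\mathrm{val}_k(A,\varphi)$. The side with the safety goal has an $\varepsilon$-optimal strategy that uses finite memory and shared coins.*

*Proof.* Assume $\varepsilon\leq1$. For $T=1,2,\dots$, compute $v_T$. For each $N\leq T$, test whether some $\varepsilon/(2C_N)$-certificate for $N$ has at most $T$ nodes and bound at most $v_T+\varepsilon/2$. Stop at the first success.

Each test is decidable. There are finitely many choices of successors, orderings, cut bits and edge sets. Once these are fixed, the conditions on claims and steps, and condition (a), are semialgebraic in the remaining real unknowns.

Condition (b), for accuracy $\eta$, is equivalent to the existence of numbers $H_j(\nu)\in[0,\eta]$ such that, for all $j$, $\nu$ and $i$,
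$$H_j(\nu)\geq\sum_{e\in E_i\text{ of level}\,\geq j}p_{\nu,e}\bigl(j\text{-error}(\nu,e)+H_j(\nu e)\bigr).$$
For one direction, take $H_j(\nu)$ to be the supremum of the expected sums in (b). For the other, iterate the inequality. Fact 1 therefore applies.

If a test succeeds, Lemma 6 gives $v_T\leq v\leq v_T+\varepsilon$, together with the required strategy. Output $v_T$ if $A$ is Max, and $1-v_T$ otherwise.

Finally, apply Lemma 5 with $\varepsilon'=\varepsilon/4$. It gives $N$ and an $\varepsilon/(2C_N)$-certificate with bound at most $v+\varepsilon/4$. Since $v_T\to v$, this certificate passes the test for all large $T$. ∎

## 6 Covert Moves in Modelling Security Problems

**Protocols.** Keys and other long-term secrets are placed in the initial state. An honest party is an agent with one enabled action at each observation. Fresh public challenges are signals, and leaks between accomplices are covert moves. The number of sessions need not be bounded, although the number of fresh secrets must be.

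**Collusion against a Monitor.** The following example isolates the timing in a fraud on a distance-bounding protocol such as [19]. The coalition consists of a prover and an accomplice, and the other side is a monitor.

The prover may leak data to the accomplice once, covertly. The monitor may covertly refresh the key up to $k\geq1$ times. The accomplice may attempt authentication once, overtly, and all other overt actions are idle. The attempt succeeds if it comes at least two rounds after the leak, with no refresh strictly in between. This is a reachability goal.

A deterministic coalition guarantees nothing, because the monitor can refresh just after the leak. The same holds for a randomising coalition if the leak is announced.

Suppose instead that the prover leaks covertly in a round chosen uniformly from $\{1,\dots,T\}$, and the accomplice acts two rounds later. The monitor sees nothing before the attempt, so she blocks at most $k$ of these choices. The success probability is at least $1-k/T$, and the value is $1$. No strategy attains it, since any round with a positive leak probability can be blocked.

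So randomisation, secret timing and the unbounded horizon each affect the answer. Theorem 1 handles these features on top of any finite protocol that fits Definition 2. It does not cover the nested formula by which [4] expresses that the accomplice gains nothing in later sessions.

**The Role of the Bound.** Some restriction on covert moves is necessary. The proof below simulates hidden chance by the players' own choices, an idea familiar from [11].

**Proposition 1.** *No algorithm approximates $\mathrm{val}_\infty(A,\varphi)$ within $1/7$, even for two-way cast systems with one agent on each side and reachability goals.*

*Proof.* Take a probabilistic automaton whose probabilities have common denominator $d$. Describe each transition as a function of the state, the letter and a uniform element of $\mathbb Z_d$. Store the state in $S_B$.

Agent $a\in A$ sees only events. She overtly plays letters or stops, and she wins by stopping in an accepting state. Agent $b\in B$ covertly chooses $x\in\mathbb Z_d$ in each round, with $\bot$ read as $0$. The signal $o$ is uniform in $\mathbb Z_d$, and the transition uses $x+o$.

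Whatever $b$ does, $x+o$ is uniform given the past. So $a$ can guarantee the acceptance probability of any fixed word. If $b$ chooses independent uniform elements, the sequence of sums is independent of the sequence of signals. Then $a$ can do no better than choose a word at random.

The value is thus the supremum of the acceptance probabilities, and Fact 2 applies. ∎

**Random Audits.** Call a system *$\rho$-audited* for a goal if every round containing a covert move sends the goal automaton to an absorbing state with probability at least $\rho$, whatever the past and the joint action. For example, a public coin may select rounds for audit, and a side caught moving covertly in such a round loses.

**Corollary 1.** *Given a rational $\rho>0$ and a two-way cast system that is $\rho$-audited for a reachability or safety goal $\varphi$, one can compute $\mathrm{val}_\infty(A,\varphi)$ to any precision.*

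*Proof.* Truncate a side's strategy by replacing each member's covert moves after the $k$-th with enabled actions that are not covert. This can change the outcome only if the play has passed $k$ rounds with covert moves without absorption. Against any opposing strategy, that has probability at most $(1-\rho)^k$.

Applying this to each side gives $|\mathrm{val}_\infty-\mathrm{val}_k|\leq(1-\rho)^k$. Choose $k$ large and use Theorem 1. ∎

## 7 Related Work and Conclusions

The **$A$-cast systems** of [4] are the source of the idea of combining arbitrary initial information, private sharing inside a coalition and broadcast from outside. The two classes are incomparable. That work allows unlimited hidden moves and requires broadcast in one direction only, but it treats neither chance nor randomised strategies. The proofs here do not rely on its results.

The closest **approximation result** is that of Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [16]. Theorem 1 contains its decidability statement and extends it to two teams with covert moves. The work on multiple-environment MDPs [8, 12] also covers parity goals and gives complexity bounds, which we do not. Approximation for hidden stochastic games under a Doeblin condition [13] concerns long-run average payoffs and rests on a mixing assumption that is absent here.

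Several **proof ingredients** are borrowed. Prescriptions come from the common-information approach to decentralised control [22], and sets of live worlds are used for finite team games in [10]. Martingales of beliefs and vectors of guarantees against the opponent's types go back to Aumann and Maschler [3]. Ordering merging runs by age is a technique from automata determinisation; see [15]. To our knowledge, the separation of secret histories in Lemma 2 and the nested covering argument of Lemma 4 are new.

Four questions remain for **future work**.

1. The proof uses compactness and gives no bound on the size of a certificate. What is the complexity of the problem?
2. Does the theorem extend to all $\omega$-regular goals?
3. Does it hold when teammates randomise independently, as in [9]?
4. Can signals be allowed to depend on covert moves, or covert messages to cross between the sides? The latter would admit information forks at secret times.
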